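# Gaussian Secure Source Coding with Polynomial Payoffs and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-letter region for secure source coding with causal disclosure, for a fixed nondegenerate Gaussian source–reconstruction pair whose reconstruction is disclosed. The leaked variable may be non-Gaussian, but it must be useless for estimating polynomials of degree at most $k$. For scalar pairs, we find the entire communication-key tradeoff, up to an error that vanishes uniformly as $k\to\infty$. The formula involves the entropy of the discrete Gaussian. In fixed dimension $d$, at the least communication rate, the key rate is $\frac d2\log k+O(1)$. The constant term is bounded by sphere-packing quantities, and we determine it for $d=1,8,24$. With full disclosure and unlimited communication, the key rate tends to Wyner's common information.

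## I. Introduction

One way to measure secrecy, going back to Yamamoto [1], is through the distortion forced on an eavesdropper. Schieler and Cuff [2] developed this approach for an eavesdropper who sees the public message and also a causal disclosure $D$ of the source $X$ and the reconstruction $Y$. For a payoff function $\varpi$, the communication rate $R$, key rate $R_0$ and payoff $\Pi$ are governed by

$$R\ge I(X;U,V),\tag{1}$$

$$R_0\ge I(D;V|U),\tag{2}$$

$$\Pi\le \min_{z(\cdot)}\mathbb E[\varpi(X,Y,z(U))],\tag{3}$$

where $X-(U,V)-Y$. The variable $U$ is given away to the eavesdropper, and the key protects $V$. The coding theorem in [2] is stated for finite alphabets. As in [3], our subject is the region (1)–(3) itself, with Gaussian $P_{X,Y}$.

Satpathy and Cuff [3] computed the communication-key tradeoff when $U$ is jointly Gaussian with $(X,Y)$. That assumption makes full protection an all-or-nothing matter. If a Gaussian $U$ does not help in estimating $X$ and $Y$ under squared error, then it is independent of them. When $Y$ is disclosed, the key rate then diverges as $R$ approaches $I(X;Y)$.

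A non-Gaussian leak behaves differently. Song, Cuff and Poor [4] take $U=|Y|$ and $V=\operatorname{sgn}Y$, which hides the conditional means with one bit of key at $R=I(X;Y)$. However, this choice reveals $Y^2$ exactly. If $Y$ is a control signal, the eavesdropper learns its energy.

Our question concerns the range between these two schemes. *How much key is needed to hide every polynomial of degree at most $k$, and when does a non-Gaussian leak stop being useful?*

For scalar pairs and large $k$, we show that a non-Gaussian leak gives a non-vanishing saving only when $R-I(X;Y)=O(1/k)$, and we compute the saving. At $R=I(X;Y)$, the key rate is $\frac12\log(ek/\pi)+o(1)$. The vector problem does not split into scalar problems, as it does in [3]. At the least communication rate, the $E_8$ and Leech lattices give asymptotically optimal leaks in dimensions 8 and 24.

Secrecy for prescribed functions of a discrete source was studied in [5]. There is also related work on moment matching. Gauss–Hermite quadrature matches $k$ Gaussian moments with entropy about $\frac12\log k$, while a distribution of sufficiently small entropy matches at most three [6], [7]. Those results concern a single distribution. Here the conditional laws given $U$ must average to an exact Gaussian, and they must be optimized together with an auxiliary in the middle of a Markov chain.

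Our scheme leaks $Y$ modulo a lattice, with a correction that makes the conditional moments exact. A modular leak of a quantizer index was tried numerically in [4]. The scalar converse combines the estimation argument of [3], [8] with the extremal majorant of Carneiro, Littmann and Vaaler [9]. The vector converse uses the Cohn–Elkies bound [10] with space and frequency interchanged. Cohen, Cohn and Viazovska [11] use this interchange for stealthy point processes, and Yudin's bound for spherical designs [12] is an earlier relative. We apply it to conditional entropy.

## II. Notation

Logarithms are natural. Discrete and differential entropy are written $H$ and $h$. We set $H(Y|U)=\infty$ unless the conditional law of $Y$ is almost surely discrete. Auxiliary variables take values in standard Borel spaces.

The density of $\mathcal N(0,\tau I)$ is $\phi_\tau$, with $\phi=\phi_1$, and $\gamma$ is the standard Gaussian measure. The Fourier transform is $\hat\nu(\xi)=\int e^{i\xi\cdot y}\nu(dy)$, and likewise for functions. The covolume of a lattice $\Lambda$ is $|\Lambda|$.

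All asymptotics are for $k\to\infty$ with $P_{X,Y}$ fixed. The positive constants $c,C$ may change from line to line, but do not depend on $k$. A sequence is *negligible* if it is $O(k^{-n})$ for every $n$.

Let $\theta(\beta)=\sum_{n\in\mathbb Z}e^{-\beta n^2}$. For $v\ge0$, define

$$\Psi(v):=\max_{N\in\mathbb Z:\ \mathbb E[N^2]\le v}H(N)=\inf_{\beta>0}\{\beta v+\log\theta(\beta)\}.\tag{4}$$

For $v>0$, the maximizer is the centered discrete Gaussian with variance $v$. The function $\Psi$ is continuous and $\Psi(0)=0$. By Poisson summation,

$$\kappa(\beta):=\sqrt{\beta/\pi}\,\theta(\beta)=\sum_{n\in\mathbb Z}e^{-\pi^2n^2/\beta},$$

which exceeds 1 and tends to 1 as $\beta\to0$. Hence $\Psi(v)-\frac12\log(2\pi ev)$ is positive, and it tends to 0 as $v\to\infty$.

Let $L_d$ be the maximum of $1/|\Gamma|$ over lattices $\Gamma\subset\mathbb R^d$ with minimum distance 1. Let $B_d$ be the infimum of $f(0)$ over real, even Schwartz functions on $\mathbb R^d$ with

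$$f(\xi)\le0\ \text{ for }|\xi|\ge1,\qquad \hat f\ge0,\qquad \hat f(0)=1.\tag{5}$$

This is the Cohn–Elkies bound [10] on the number of centers per unit volume in a packing of spheres of diameter 1.

## III. Main Result

Let $X,Y\in\mathbb R^d$ be jointly Gaussian. We assume that the pair is *nondegenerate*: $\Sigma_X$ and $\Sigma_Y$ are invertible, and all singular values $\rho_i$ of $\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}$ lie in $(0,1)$. The disclosure is $D=Y$ or $D=(X,Y)$.

Call $U$ **$k$-blind** if

$$\mathbb E[p(X,Y)|U]=\mathbb E[p(X,Y)]\quad\text{a.s.}$$

for every polynomial $p$ of total degree at most $k$. For $I(X;Y)\le R\le\infty$, define

$$K_k(R):=\inf\big\{I(D;V|U):\ X-(U,V)-Y,\ \ I(X;U,V)\le R,\ \ U\text{ is }k\text{-blind}\big\}.\tag{6}$$

This is a boundary of the region (1)–(3). Take $\varpi(x,y,z)=\|\Phi_k(x,y)-z\|^2$, where $\Phi_k$ lists the monomials of degree at most $k$. The right side of (3) takes its largest possible value exactly when $U$ is $k$-blind. Such a $U$ is also useless to the eavesdropper under any other payoff that has degree at most $k$ in $(x,y)$.

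Let $K_\infty(R)$ be the same infimum with $U$ independent of $(X,Y)$, or equivalently with $U$ constant. This is the tradeoff found in [3], and $K_k\le K_\infty$. For $d=1$, with $\rho=\rho_1$, it is $K_\infty(R)=-\frac12\log t(R)$, where $b=\rho^2/a$ and

$$\begin{aligned}
D=Y:&\quad a=1-e^{-2R}, && t(R)=1-b,\\
D=(X,Y):&\quad a=\min\{1-e^{-2R},\rho\}, && t(R)=\frac{(1-a)(1-b)}{1-\rho^2}.
\end{aligned}\tag{7}$$

In both cases $0\le t(R)\le1-\rho^2$.

**Theorem 1.** For $d=1$ and either disclosure,

$$K_k(R)=\frac12\log\frac{ek}{\pi}-\Psi\!\left(\frac{k\,t(R)}{2\pi^2}\right)+o(1),\tag{8}$$

uniformly over $I(X;Y)\le R\le\infty$.

**Theorem 2.** For each fixed $d$ and either disclosure,

$$\frac d2\log\frac{ek}{\pi}-\log B_d-o(1)\ \le\ K_k\big(I(X;Y)\big)\ \le\ \frac d2\log\frac{ek}{\pi}-\log L_d+o(1).\tag{9}$$

### A. Interpretation

By (7), $t(R)\to0$ exactly when $R\to I(X;Y)$, and then

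$$R-I(X;Y)=\frac{\rho^2}{2(1-\rho^2)}\,t(R)\,(1+o(1)).\tag{10}$$

Theorem 1 therefore describes three regimes, according to the limit of $k(R-I(X;Y))$.

- If the limit is infinite, then $K_k(R)=K_\infty(R)-o(1)$. The Gaussian scheme of [3] is asymptotically optimal even among non-Gaussian leaks.
- If the limit is $x\in(0,\infty)$, the saving over that scheme tends to $\Psi(v)-\frac12\log(2\pi ev)>0$, where $v=(1-\rho^2)x/(\pi\rho)^2$.
- If the limit is zero, the key rate is $\frac12\log(ek/\pi)+o(1)$. Each further bit of key asymptotically quadruples the degree that can be protected.

It is known that $L_8=B_8=2^4$ [13] and $L_{24}=B_{24}=2^{24}$ [14]. This gives the following.

**Corollary 1.** At the least communication rate,

$$K_k\big(I(X;Y)\big)=o(1)+\begin{cases}\frac12\log\frac{ek}{\pi},&d=1,\\[3pt] 4\log\frac{ek}{2\pi},&d=8,\\[3pt] 12\log\frac{ek}{4\pi},&d=24.\end{cases}$$

Compared with treating the components separately, $E_8$ saves half a bit per component and the Leech lattice saves one bit. The preprint [15] announces $B_2=L_2=2/\sqrt3$, which also closes (9) for $d=2$. We do not determine the constant in other dimensions.

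At any fixed rate, the vector tradeoff of [3] is recovered in the limit.

**Proposition 1.** For every $d$ and every fixed $R\in[I(X;Y),\infty]$, we have $K_k(R)\to K_\infty(R)$. In particular, for $D=(X,Y)$, the rate $K_k(\infty)$ tends to Wyner's common information, which equals $\frac12\sum_i\log\frac{1+\rho_i}{1-\rho_i}$ by [3].

One may also allow the eavesdropper a very small advantage. Call $U$ **$(k,\varepsilon)$-blind** if

$$\operatorname{Var}\big(\mathbb E[p(X,Y)|U]\big)\le\varepsilon\operatorname{Var}\big(p(X,Y)\big)$$

for every real polynomial $p$ of degree at most $k$.

**Theorem 3.** Let $\varepsilon_k$ be negligible, with $\log(1/\varepsilon_k)=o(k)$. If (6) only requires $U$ to be $(k,\varepsilon_k)$-blind, then (8) and (9) hold with $k/2$ in place of $k$ in the explicit expressions.

For example, take $\varepsilon_k=e^{-\sqrt k}$. In each case of Corollary 1, this tolerance lowers the key rate by half a bit per component, up to $o(1)$.

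## IV. Proof

We treat the two secrecy requirements together.

- In the *exact case*, $U$ is *admissible* if it is $k$-blind, and we set $\Omega=\sqrt{2k}$.
- In the *tolerant case*, $U$ is *admissible* if it is $(k,\varepsilon_k)$-blind, and we set $\Omega=\sqrt k$.

Write $K(R)$ for the corresponding infimum, and put

$$\ell=\frac12\log\frac{e\Omega^2}{2\pi}.$$

Theorems 1–3 amount to the two statements

$$K(R)=\ell-\Psi\big(\Omega^2t(R)/4\pi^2\big)+o(1)\qquad(d=1),\tag{11}$$

$$d\ell-\log B_d-o(1)\le K\big(I(X;Y)\big)\le d\ell-\log L_d+o(1).\tag{12}$$

To obtain uniformity in (11), it suffices to prove it along an arbitrary sequence $R=R_k$. Write $t=t(R_k)$. Passing to a subsequence, we may assume that

$$v_k:=\Omega^2t/4\pi^2\ \longrightarrow\ v\in[0,\infty].$$

A parameter $\eta\in(0,1)$ is held fixed throughout, and is sent to zero after $k\to\infty$.

### A. Diagonalization and the Cutoff Frequency

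Separate invertible affine maps of $X$ and $Y$ preserve mutual information and polynomial degree. By the diagonalization in [3], we may therefore assume that $X,Y\sim\gamma$ and that

$$X=\operatorname{diag}(\rho_i)Y+Z,$$

where $Z$ is Gaussian and independent of $Y$.

Let $p_j$ be the orthonormal Hermite polynomials for $\gamma$ on $\mathbb R$. They satisfy $xp_j=\sqrt{j+1}\,p_{j+1}+\sqrt j\,p_{j-1}$, and in $L^2(\gamma)$,

$$e^{isx}=\sum_{j\ge0}c_j(s)p_j(x),\qquad c_j(s)=e^{-s^2/2}\frac{(is)^j}{\sqrt{j!}}.\tag{13}$$

The numbers $|c_j(s)|^2$ form the Poisson distribution with mean $s^2$.

The first lemma shows that an admissible $U$ hides all frequencies below $\Omega$. Lemma 2 will show that frequencies above $\Omega$ can be leaked.

**Lemma 1.** Let $T$ be a standard Gaussian vector that is a linear function of $(X,Y)$. Let $U$ be admissible, and let $\nu_U$ be the law of $T$ given $U$. Then

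$$\sup_{|\xi|\le(1-\eta)\Omega}\mathbb E\big|\hat\nu_U(\xi)-\hat\gamma(\xi)\big|$$

is negligible, uniformly in $T$ and $U$.

*Proof.* By projecting on the direction of $\xi$, we may take $T$ to be scalar.

In the tolerant case, truncate (13) at degree $k$, with $s=\xi$. Since $\xi^2\le(1-\eta)^2k$, the Poisson Chernoff bound shows that the remainder has $L^2(\gamma)$ norm $O(e^{-ck})$. Applying admissibility to the real and imaginary parts of the truncation gives the bound $\sqrt{\varepsilon_k}+O(e^{-ck})$.

In the exact case, let $\nu$ be any law with the moments of $\gamma$ up to degree $k$. Put $n=\lfloor k/2\rfloor$ and $F_s=\sum_{j<n}c_j(s)p_j$. We have $c_j'=i(\sqrt j\,c_{j-1}+\sqrt{j+1}\,c_{j+1})$. Combining this with the recurrence for $p_j$ leaves only two terms:

$$\partial_s\big(e^{-isx}F_s(x)\big)=i\sqrt n\,e^{-isx}\big(c_n(s)p_{n-1}(x)-c_{n-1}(s)p_n(x)\big).$$

Both $p_{n-1}$ and $p_n$ have norm 1 in $L^2(\nu)$, and $F_0=1$. Thus, for $|s|\le(1-\eta)\sqrt{k/2}$,

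$$\|F_s-e^{isx}\|_{L^2(\nu)}\le\sqrt n\int_0^{|s|}\big(|c_n(u)|+|c_{n-1}(u)|\big)\,du=O(e^{-ck}),$$

again by the Chernoff bound. It follows that

$$\hat\nu(2s)=\int (e^{isx})^2\,d\nu=\int F_s^2\,d\nu+O(e^{-ck}).$$

The polynomial $F_s^2$ has degree at most $k$, so the last integral is the same for $\nu=\nu_U$ and $\nu=\gamma$. Take $s=\xi/2$. ∎

### B. Achievability Proof

Fix a lattice $\Gamma$ that attains $L_d$. Put $\Lambda^\perp=(1+\eta)\Omega\,\Gamma$ and

$$\Lambda=\{y:\ \xi\cdot y\in2\pi\mathbb Z\text{ for all }\xi\in\Lambda^\perp\}.$$

**Lemma 2.** For large $k$, there is a pair $(U,J)$, generated from $Y$ alone, such that:

1. $U$ is admissible.
2. $J\in\{0,1\}$ is independent of $Y$, and $\mathbb P(J=1)\to0$.
3. Given $J=0$, the chain $Y-(Y\bmod\Lambda)-U$ holds.
4. $H(Y|U)\le d\ell-\log L_d+d\log(1+\eta)+o(1)$.

*Proof.* If $p(X,Y)$ has degree at most $k$, then $\mathbb E[p(X,Y)|Y]$ is a polynomial of degree at most $k$ with no larger variance. It therefore suffices to check admissibility for polynomials $p(Y)$.

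Let $ds$ be the uniform probability measure on $\mathbb R^d/\Lambda$. Let $\mu_s$ place mass $|\Lambda|\phi(y)$ at each $y\in s+\Lambda$. Then $\int\mu_s\,ds=\gamma$, and Poisson summation gives

$$\int p\,d\mu_s=\sum_{\xi\in\Lambda^\perp}e^{-i\xi\cdot s}\,\mathbb E\big[p(Y)e^{i\xi\cdot Y}\big].\tag{14}$$

In particular, $\mu_s(\mathbb R^d)=1+O(e^{-ck})$. Given $Y\bmod\Lambda=s$, the law of $Y$ is $\mu_s/\mu_s(\mathbb R^d)$. Since $|\Lambda|\,|\Lambda^\perp|=(2\pi)^d$,

$$H(Y|Y\bmod\Lambda)=h(Y)-\log|\Lambda|+o(1)=d\ell-\log L_d+d\log(1+\eta)+o(1).\tag{15}$$

For $\xi\ne0$, let $p^\xi(x)$ be the conditional mean of $p(Y)$ given $\xi\cdot Y/|\xi|=x$. This is a polynomial of degree at most $k$, and the expectation in (14) equals $\int p^\xi(x)e^{i|\xi|x}\,d\gamma(x)$.

*Tolerant case.* Take $U=Y\bmod\Lambda$ and $J=0$. Every nonzero $\xi\in\Lambda^\perp$ has $|\xi|^2\ge(1+\eta)^2k$. By (13), Cauchy–Schwarz and the Chernoff bound, its term in (14) has modulus at most $e^{-c|\xi|^2}\|p\|_{L^2(\gamma)}$. For $p$ of mean zero, summing gives

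$$\big|\mathbb E[p(Y)|U]\big|\le Ce^{-ck}\|p\|_{L^2(\gamma)}.$$

Since $\varepsilon_k=e^{-o(k)}$, this $U$ is admissible for large $k$. Item 4 is (15).

*Exact case.* We first express the moment errors of $\mu_s$ through a small bounded function.

Let $\psi_j$ be the orthonormal Hermite functions in $L^2(\mathbb R)$. We use the following classical facts [16, Ch. 18]. The functions $\psi_0,\dots,\psi_k$ span the products of $\phi$ with polynomials of degree at most $k$. They satisfy $|\psi_j|\le1$ and $\hat\psi_j=\sqrt{2\pi}\,i^j\psi_j$. Mehler's formula states that, for $\tau>0$,

$$\sum_{j\ge0}e^{-2\tau j}\psi_j(x)^2=\big(\pi(1-e^{-4\tau})\big)^{-1/2}e^{-x^2\tanh\tau}.$$

Choose $\tau$ so small that $\tanh\tau>\tau/(1+\eta)^2$. For $x^2\ge2(1+\eta)^2k$, we obtain

$$\sum_{j\le k}\psi_j(x)^2\le Ce^{2\tau k-x^2\tanh\tau}\le Ce^{-cx^2}.\tag{16}$$

For nonzero $\xi\in\Lambda^\perp$, define

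$$g_\xi(y)=\sqrt{2\pi}\sum_{j\le k}i^j\,\psi_j(|\xi|)\,\psi_j\big(\xi\cdot y/|\xi|\big).$$

Expanding $p^\xi\phi$ in $\psi_0,\dots,\psi_k$ and taking Fourier transforms shows that

$$\mathbb E\big[p(Y)e^{i\xi\cdot Y}\big]=\mathbb E[p(Y)g_\xi(Y)]\qquad(\deg p\le k).$$

By (16), $q:=\sum_{\xi\ne0}\|g_\xi\|_\infty=O(e^{-ck})$. Put $G_s=\operatorname{Re}\sum_{\xi\ne0}e^{-i\xi\cdot s}g_\xi$. Then $|G_s|\le q$ and $\int G_s\,ds=0$. For real $p$ of degree at most $k$, (14) becomes

$$\int p\,d\mu_s=\int p\,(1+G_s)\,d\gamma.$$

Now define the positive measure

$$\lambda_s=\big(q-(1-q)G_s\big)\gamma.$$

It satisfies $\int\lambda_s\,ds=q\gamma$. Moreover, $(1-q)\mu_s+\lambda_s$ is a probability measure with exactly the moments of $\gamma$ up to degree $k$.

The correction $\lambda_s$ is continuous, so we must split it further to get finite entropy. By [17, Thms. 2.1 and 3.1], given $n$ integrable functions, a probability measure on $\mathbb R^d$ is a mixture of probability measures that have at most $n+1$ atoms and give those functions the same integrals. Thus $\lambda_s$ is the mean of a random measure $A$ that has at most $\binom{k+d}{d}$ atoms and has the same mass and moments as $\lambda_s$ up to degree $k$. These requirements on the pair $(s,\text{law of }A)$ are Borel. The Jankov–von Neumann theorem [18, Thm. 18.1] therefore lets us choose that law measurably in $s$.

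Draw $S$ uniformly on $\mathbb R^d/\Lambda$, draw $A$ given $S$, and set $U=(S,A)$. Draw $(J,Y)$ according to

$$\mathbb P(J=0,\,Y\in dy\mid U)=(1-q)\mu_S(dy),\qquad \mathbb P(J=1,\,Y\in dy\mid U)=A(dy).$$

The conditional moments of $Y$ up to degree $k$ are Gaussian, which proves item 1. The two measures average to $(1-q)\gamma$ and $q\gamma$. Hence $Y\sim\gamma$ and item 2 holds. We generate $(U,J)$ from $Y$ using the conditional law defined by this construction.

Given $J=0$, we have $S=Y\bmod\Lambda$, and $A$ is independent of $Y$ given $S$. This proves item 3. Finally,

$$H(Y|U)\le H(J)+H(Y|Y\bmod\Lambda)+q\log\binom{k+d}{d},$$

and (15) gives item 4. ∎

Take $U$ from Lemma 2 and $V=Y$. Then $I(X;U,V)=I(X;Y)$ and $I(D;V|U)=H(Y|U)$. This proves the upper bound in (12). Since $L_1=1$, it also proves the upper bound in (11) when $v=0$.

When $v=\infty$, we use

$$K(R)\le K_\infty(R)=\ell-\tfrac12\log(2\pi ev_k)=\ell-\Psi(v_k)+o(1).\tag{17}$$

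It remains to treat $d=1$ and $0<v<\infty$. Here $\Lambda=\Delta\mathbb Z$, with $\Delta=2\pi/((1+\eta)\Omega)$. We let $V$ differ from $Y$ by a random lattice point, so that the leak $Y\bmod\Delta$ does not resolve the difference. A rare second branch keeps $P_{X,Y}$ exactly Gaussian.

**The construction.** Fix a symmetric, finitely supported integer variable $N$ with $\mathbb E[N^2]\le v$ and $H(N)\ge\Psi(v)-\eta$. A truncation of the discrete Gaussian will do. Put

$$\zeta=1-\rho^2,\qquad s=\zeta-\rho^2\Delta^2\mathbb E[N^2].$$

Let $Z_0$ be $\mathcal N(0,s)$ conditioned on $|Z_0|\le\log k$, independent of $N$. The discarded probability is negligible. Let $g$ be the density of $\rho\Delta N+Z_0$. For large $k$, it vanishes outside $|z|\le1+\log k$.

On that interval, Taylor expansion shows that both ratios

$$\frac{\mathbb E[\phi_s(z-\rho\Delta N)]}{\phi_s(z)}\qquad\text{and}\qquad\frac{\phi_\zeta(z)}{\phi_s(z)}$$

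are equal to

$$1+\frac{(\zeta-s)(z^2-s)}{2s^2}+O\big(k^{-3/2}\log^3k\big).$$

With $q'=k^{-5/4}$, we therefore have $(1-q')g\le\phi_\zeta$ everywhere, for large $k$. Let $Z_1$ have density $(\phi_\zeta-(1-q')g)/q'$, and let $J'$ be Bernoulli with mean $q'$. Take $Y,N,Z_0,Z_1,J'$ independent, and set

$$\begin{aligned}
J'=0:&\quad V=(0,\,Y+\Delta N), && X=\rho(Y+\Delta N)+Z_0,\\
J'=1:&\quad V=(1,\,Y), && X=\rho Y+Z_1.
\end{aligned}$$

Then $X-\rho Y\sim\mathcal N(0,\zeta)$ is independent of $Y$, and $X-V-Y$ holds. Generate $(U,J)$ from $Y$ by Lemma 2. This gives $X-(U,V)-Y$ and $I(X;U,V)=I(X;V)$.

**The communication rate.** We have $h(Z_0)=\frac12\log(2\pi es)+o(1/k)$. The density of $Z_1$ is at most $C/q'$, so $h(Z_1)\ge\log(q'/C)$. Hence

$$\begin{aligned}
I(X;V)&=h(X)-(1-q')h(Z_0)-q'h(Z_1)\\
&\le I(X;Y)+\frac{\rho^2\Delta^2v}{2\zeta}+o(1/k).
\end{aligned}\tag{18}$$

On the other hand, $t=(1+\eta)^2\Delta^2v_k$, so (10) gives

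$$R_k=I(X;Y)+(1+\eta)^2\,\frac{\rho^2\Delta^2v}{2\zeta}+o(1/k).$$

Since $\Delta^2$ is of order $1/k$, the rate constraint holds for large $k$.

**The key rate.** By (18), $I(X;V|Y,U)=I(X;V)-I(X;Y)=o(1)$. For either disclosure, it follows that

$$I(D;V|U)\le H(Y|U)-H(Y|U,V)+o(1).$$

The event $J=J'=0$ has probability $1-o(1)$ and is independent of $(Y,N)$. On this event, $U$ is generated from $Y\bmod\Delta$, which is a function of $V$. Therefore

$$\begin{aligned}
H(Y|U,V)&\ge(1-o(1))\,H(N|Y+\Delta N)\\
&\ge(1-o(1))\Big(H(N)-\tfrac12\log(1+\Delta^2v)\Big),
\end{aligned}$$

where the last step is the Gaussian channel capacity bound. Together with item 4 of Lemma 2, this gives

$$K(R_k)\le\ell-\Psi(v)+\eta+\log(1+\eta)+o(1).$$

Letting $\eta\to0$ completes the achievability proof.

### C. Converse Proof

Let $(U,V)$ be any feasible pair, and write $W=(U,V)$. Then $I(D;V|U)=I(D;W|U)$.

**The scalar tradeoff.** We first reduce both disclosures to the estimation of a single Gaussian variable.

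**Lemma 3.** Let $d=1$. For each $R$, there is a linear function $T\sim\mathcal N(0,1)$ of $D$ such that

$$\mathbb E\big[(T-\mathbb E[T|W])^2\big]\le t(R)$$

whenever $X-W-Y$ and $I(X;W)\le R$.

*Proof.* Put $a'=\mathbb E[\mathbb E[X|W]^2]$ and $b'=\mathbb E[\mathbb E[Y|W]^2]$. The Gaussian rate-distortion bound gives $a'\le1-e^{-2R}$. Conditional independence and Cauchy–Schwarz give $a'b'\ge\rho^2$, as in [3, Lemma 1]. If $D=Y$, these two facts prove the claim for $T=Y$.

If $D=(X,Y)$, take $a,b$ from (7), and note that $a\le\rho\le b$. Let $T_0=\alpha_1X+\alpha_2Y$, with

$$\alpha_1=\sqrt a\,(1-b),\qquad \alpha_2=\sqrt b\,(1-a).$$

By conditional independence, the error in estimating $T_0$ from $W$ is

$$\alpha_1^2(1-a')+\alpha_2^2(1-b')\le\alpha_1^2(1-a')+\alpha_2^2(1-\rho^2/a').$$

The right side increases in $a'$ up to its maximum at $\rho\alpha_2/\alpha_1=b(1-a)/(1-b)$, which we read as $\infty$ if $b=1$. This point is at least $a$. If $a<\rho$, then $a'\le a$. If $a=\rho$, the maximum is at $a$ itself. In both cases the error is at most its value at $a'=a$, namely

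$$(1-a)(1-b)(a+b-2ab).$$

A direct calculation gives $\operatorname{Var}(T_0)=(1-ab)(a+b-2ab)$. Since $ab=\rho^2$, normalizing $T_0$ proves the claim. ∎

Let $\nu_U$ be the law of this $T$ given $U$. Fix $\beta>0$, and now put

$$\omega=(1-\eta)\Omega,\qquad \Delta=2\pi/\omega,\qquad \sigma^2=\Delta^2/(2\beta).$$

By [9, Thms. 3 and 4], there is an integrable function $M(x)\ge e^{-\beta x^2}$ such that $\int M=\theta(\beta)$ and $\hat M$ is supported in $[-2\pi,2\pi]$. Thus

$$\chi(x)=\frac{M(x/\Delta)}{\Delta\,\theta(\beta)}$$

is a probability density, $\hat\chi$ is supported in $[-\omega,\omega]$, and $\phi_{\sigma^2}\le\kappa(\beta)\chi$. Fourier inversion gives $\nu_U*\chi\le\phi_{1+\sigma^2}+\delta(U)$, where

$$\delta(U)=\frac1{2\pi}\int_{-\omega}^{\omega}|\hat\nu_U-\hat\gamma|\,d\xi+\|\phi*\chi-\phi_{1+\sigma^2}\|_\infty.$$

We have $\mathbb E[\delta(U)]\to0$, by Lemma 1 and because $\chi$ is an approximate identity. Convolving with a further Gaussian yields

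$$\nu_U*\phi_\tau\le\kappa(\beta)\big(\phi_{1+\tau}+\delta(U)\big)\qquad\text{for all }\tau\ge\sigma^2.\tag{19}$$

Take $\sigma^2\le\tau\le\rho^{-2}-1$, and put

$$r=\frac{\tau}{1+\tau},\qquad m=\mathbb E[T|W],\qquad \tilde m=(1+\tau)m.$$

Compare $P_{T|W}$ with the probability measure proportional to $\phi_\tau(y-\tilde m)\,\nu_U(dy)$. Nonnegativity of relative entropy, followed by (19), gives

$$\begin{aligned}
I(T;W|U)&\ge\mathbb E\log\frac{\phi_\tau(T-\tilde m)}{(\nu_U*\phi_\tau)(\tilde m)}\\
&\ge\mathbb E\log\frac{\phi_\tau(T-\tilde m)}{\phi_{1+\tau}(\tilde m)}-\log\kappa(\beta)-\mathbb E\log\Big(1+\frac{\delta(U)}{\phi_{1+\tau}(\tilde m)}\Big).
\end{aligned}\tag{20}$$

To bound the last expectation, use $\log(1+x)\le x^\alpha/\alpha$ with $\alpha=\rho^2/4$. By the Cauchy–Schwarz and Jensen inequalities, it is at most

$$C\,\mathbb E\big[\delta(U)^\alpha e^{m^2/8}\big]\le C\,\big(\mathbb E[\delta(U)]\big)^\alpha\big(\mathbb E[e^{T^2/4}]\big)^{1/2}=o(1).\tag{21}$$

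The first ratio in the second line of (20) equals $\phi_r(T-m)/\phi(T)$. Since $T$ is a function of $D$, Lemma 3 now gives

$$K(R_k)\ge\frac12\log\frac er-\frac{t}{2r}-\log\kappa(\beta)-o(1).\tag{22}$$

If $v=\infty$, choose $\tau=t/(1-t)$, so that $r=t$. This is allowed for large $k$, because $t/\sigma^2\to\infty$ and $t\le1-\rho^2$. Then (22) reads

$$K(R_k)\ge K_\infty(R_k)-\log\kappa(\beta)-o(1).$$

Letting $\beta\to0$ matches (17).

If $v<\infty$, choose $\tau=\sigma^2$. Then $t\to0$, and (22) gives

$$K(R_k)\ge\ell+\log(1-\eta)-\beta v-\log\theta(\beta)-o(1).$$

Optimize over $\beta$ using (4), and let $\eta\to0$. This completes the proof of (11).

**The least communication rate.** Let $d$ be arbitrary and $R=I(X;Y)$. Since $I(X;W)=I(X;Y)+I(X;W|Y)$, the chains $X-W-Y$ and $X-Y-W$ both hold. Hence

$$\mathbb E[X|W]=\mathbb E[X|W,Y]=\operatorname{diag}(\rho_i)Y.$$

Thus $Y$ is a function of $W$, and $I(D;V|U)\ge H(Y|U)$. We may assume that this entropy is finite. The law $\nu_U$ of $Y$ given $U$ is then almost surely discrete.

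Fix $f$ satisfying (5) and a constant $\delta_0>0$. Keep $\omega=(1-\eta)\Omega$, and introduce the weight $w=(\phi+\delta_0)^{-1/2}$. Let $F_U$ and $F$ be the Fourier transforms of $w\nu_U$ and $w\gamma$. Both are bounded by $\delta_0^{-1/2}$.

The weight $w$ is a constant plus a Schwartz function. It is therefore the Fourier transform of a finite signed measure whose variation outside the ball of radius $\eta\Omega/2$ is negligible. The difference $F_U-F$ is the convolution of that measure with $\hat\nu_U-\hat\gamma$. By Lemma 1 with $\eta/2$, the quantity $\mathbb E|F_U(\xi)-F(\xi)|$ is negligible, uniformly over $|\xi|\le\omega$.

Using first $\hat f\ge0$ and $\hat f(0)=1$, and then the sign condition on $f$, we have

$$\begin{aligned}
\sum_y w(y)^2\nu_U(\{y\})^2&\le\iint w(y)w(y')\,\hat f\big(\omega(y-y')\big)\,\nu_U(dy)\,\nu_U(dy')\\
&=\omega^{-d}\int f(\xi/\omega)\,|F_U(\xi)|^2\,d\xi\\
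&\le\omega^{-d}\int_{|\xi|\le\omega}f(\xi/\omega)\,|F_U(\xi)|^2\,d\xi.
\end{aligned}$$

After taking expectations, we may replace $F_U$ by $F$ at negligible cost. Plancherel's theorem gives $\int|F|^2=(2\pi)^d\int w^2\phi^2\le(2\pi)^d$. Also $f(0)>0$ by (5). Dominated convergence therefore yields

$$\mathbb E\big[w(Y)^2\nu_U(\{Y\})\big]\le(2\pi/\omega)^d\big(f(0)+o(1)\big).$$

By Jensen's inequality,

$$\begin{aligned}
H(Y|U)&=\mathbb E\log w(Y)^2-\mathbb E\log\big(w(Y)^2\nu_U(\{Y\})\big)\\
&\ge-\mathbb E\log\big(\phi(Y)+\delta_0\big)+d\log\frac{\omega}{2\pi}-\log f(0)-o(1).
\end{aligned}$$

As $\delta_0\to0$, the first term tends to $h(Y)=\frac d2\log(2\pi e)$. Let $\eta\to0$ and take the infimum of $f(0)$. This proves (12), and completes the proofs of Theorems 1–3. ∎

**Fixed communication rate.** To prove Proposition 1, choose feasible pairs $W_k=(U_k,V_k)$ whose key rates are within $o(1)$ of $K_k(R)$. Let $\Xi_k$ be the covariance matrix of $(X,Y)-\mathbb E[(X,Y)|W_k]$, and let $\Sigma$ be that of $(X,Y)$. Then $0\preceq\Xi_k\preceq\Sigma$, and $\Xi_k$ is block diagonal by conditional independence. The Gaussian maximum entropy bound shows that its $X$ block has determinant at least $e^{-2R}$. Pass to a subsequence with $\Xi_k\to\Xi$.

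Write $(X,Y)$ as the sum of $V^*\sim\mathcal N(0,\Sigma-\Xi)$ and an independent $\mathcal N(0,\Xi)$ vector. Then $X-V^*-Y$ and $I(X;V^*)\le R$. Let $T$ be the whitened version of $D$, and let $\Xi_{k,T}$ and $\Xi_T$ be the error covariances that $\Xi_k$ and $\Xi$ induce on $T$. We obtain

$$K_\infty(R)\le I(D;V^*)=-\tfrac12\log\det\Xi_T,\tag{23}$$

where the right side may be infinite.

Fix $\tau>0$, and let $T'$ be $T$ plus independent $\mathcal N(0,\tau I)$ noise. By Lemma 1 and Fourier inversion, the density of $T'$ given $U_k$ is at most $\phi_{1+\tau}+\delta(U_k)$, for some $\delta(U_k)\ge0$ with $\mathbb E[\delta(U_k)]\to0$. The argument in (21), with exponent $1/4$, then gives $h(T'|U_k)\ge h(T')-o(1)$. Since $h(T')\ge h(T)$,

$$I(D;W_k|U_k)\ge h(T'|U_k)-h(T'|W_k)\ge-\tfrac12\log\det(\Xi_{k,T}+\tau I)-o(1).$$

Let $k\to\infty$ along the subsequence, then let $\tau\to0$, and apply (23). Since $K_k(R)$ is nondecreasing in $k$ and is at most $K_\infty(R)$, it converges to $K_\infty(R)$. ∎
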